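# Square-Root Shortlists: Conformal Generative Design without Loss of Power

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of generated molecules that is certified to contain a hit is useful only if it is small enough to test. ConfHit (Laghuvarapu, Jin and Sun, 2026) certifies batches under covariate shift with weighted permutation tests, and returns the first $\hat N$ of $N$ candidates. We show that roughly the square root of this number suffices, whatever the conformity score. Our randomized polynomial-time rule has the same finite-sample error level $\alpha$, certifies exactly when ConfHit does, and always returns $O(\sqrt{\hat N\log(N/\alpha)})$ candidates. For symmetric scores, a second rule has expected size at most $\sqrt{(N/2)\log(2/\alpha)}+\sqrt N+1$ on every data set. This order is optimal, and so is the leading constant as $\alpha\to0$. On the example that proves optimality, nested testing and closed testing with symmetric local tests both need $\Omega(N)$ candidates.

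## 1 Introduction

Generative models propose drug candidates much faster than laboratories can assay them. A guarantee that a batch contains an active compound (a *hit*) helps decide whether to run the assays, and the size of the batch determines their cost. This raises the question studied here:

> *Once a test has certified that a batch contains a hit, how few of its members must be kept to retain the same guarantee?*

Laghuvarapu, Jin and Sun (2026), henceforth LJS, formulated this design problem without access to labels for the generated samples. Their method, ConfHit, tests each initial segment of the batch. Their nested testing theorem shows that, after the p-values are made monotone, the shortest certified segment can be returned without a multiplicity correction. The theorem gives no bound on the length of that segment.

Three obstacles stand in the way of such a bound. (i) *Selection:* choosing candidates after looking at them invalidates their p-values. (ii) *Arbitrary scores:* the test may use the batch in any way, so its evidence need not belong to particular candidates. (iii) *Dependence:* under a weighted permutation law, the unknown hits affect the conditional distribution of the other candidates.

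We address all three with a transport argument. We randomly exchange a few candidates with calibration points, so that the probability mass of certified configurations spreads out to density about $\alpha$. The shortlist consists of the candidates that moved. If none of them is a hit, the move took place among the configurations compatible with the true hits, and the density bound controls the error. Our contributions are as follows.

- We prune the output of ConfHit from $\hat N$ to $O(\sqrt{\hat N\log(N/\alpha)})$ candidates in polynomial time. The assumptions, error level and certification event are unchanged (Theorem 3.2).
- For symmetric scores, we obtain expected size at most $\sqrt{(N/2)\log(2/\alpha)}+\sqrt N+1$ (Theorem 3.3). For the exact max-pooling test, one candidate suffices (Proposition 3.4).
- We prove a matching lower bound for all rules, and linear lower bounds for nested testing and symmetric closed testing (Theorem 4.1).

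**Related Work.** Conformal methods for generative models usually calibrate on generated samples whose quality has been evaluated (Quach et al., 2024; Loaiza-Ganem et al., 2026). LJS avoid this by using weighted exchangeability (Tibshirani et al., 2019), and we adopt their model and tests. Choi (2026) certifies individual candidates, and Song, Jin and Candès (2026) give simultaneous bounds on false discovery proportions.

The standard way to certify a data-dependent subset is closed testing (Goeman and Solari, 2011), developed for conformal inference by Magnani, Sesia and Solari (2026). Blanchard and Fleuret (2007) prove guarantees for randomized outputs. Alon et al. (2022) trace a failed test to a single deviator among $N$ players, with error $2\sqrt{(N-1)\alpha}$. We know of no earlier sublinear size bound that preserves both the level and the power of an arbitrary permutation test.

Our tools come from concentration of measure. Coordinatewise coupling is due to Marton (1986). Etesami, Mahloujifar and Mahmoody (2020) and Beigi et al. (2025) give algorithmic forms of concentration and transport, and the former already use ratios of conditional expectations to choose which coordinates to change. Monotonicity and concentration for weighted samples of fixed size go back to Efron (1965) and Pemantle and Peres (2014). What we add is the reduction from design to transport, a transport that is short from every starting point, and a way for nested tests to share one error budget.

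## 2 Problem Formulation

**Data and distributions.** The calibration pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. from $P$. Independently, the candidates $(X_{n+j},Y_{n+j})_{j\le N}$ are i.i.d. from $Q$, with $N\ge2$. Labels are binary, and those of the candidates are unobserved. As in the validity theorems of LJS, $dQ/dP(x,y)=w(x)$ for a known positive function $w$.

We condition on the vector $\mathbf Y$ of all labels, and assume that the number $n_0$ of inactive calibration points is positive. Write $[k]=\{1,\dots,k\}$, and let $H=\{j\in[N]:Y_{n+j}=1\}$ be the set of hits.

**Guarantees.** A design rule returns a possibly randomized set $C\subseteq[N]$, where $C=\emptyset$ means abstention. We require
$$
\operatorname{err}(C):=\mathbb P(C\ne\emptyset,\ C\cap H=\emptyset\mid\mathbf Y)\le\alpha. \tag{1}
$$
The case $H=\emptyset$ is the certification guarantee of LJS. Averaging over $\mathbf Y$ gives their design guarantee.

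**The nested rule.** For each $k$, let $V_k$ be any fixed score of the inactive calibration points and the first $k$ candidates. For a permutation $\pi$ of these points, let $V_k(\pi)$ be the resulting score, and let $\bar w(\pi)$ be the product of the weights in the $k$ candidate positions. With $\pi_0$ the identity and $\pi_1,\dots,\pi_B$ independent and uniform, LJS define
$$
\tilde p_k=\frac{\sum_{b=0}^B\bar w(\pi_b)\mathbf 1\{V_k(\pi_b)\ge V_k(\pi_0)\}}{\sum_{b=0}^B\bar w(\pi_b)},
\qquad
\hat N=\min\Big\{k:\max_{l\ge k}\tilde p_l\le\alpha\Big\}, \tag{2}
$$
with $\hat N=0$ if $\tilde p_N>\alpha$. The output is $[\hat N]$. The *exact* p-value sums over all permutations instead. Our results cover both versions unless stated otherwise.

## 3 Method

We first reduce (1) to a transport problem (Section 3.1). We then solve it in polynomial time (Section 3.2) and with the optimal constant (Section 3.3).

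### 3.1 Validity: from testing to transport

Pool the $M=n_0+N$ features and number them $x_1,\dots,x_M$ in uniformly random order. Let $Z_j$ be the number given to candidate $j$. Then $Z$ belongs to the set $\Omega$ of $N$-tuples of distinct elements of $[M]$. We call the coordinates of a tuple its *slots*, and define a probability law on $\Omega$ by
$$
\nu(z)\propto\prod_{j=1}^N w(x_{z_j}).
$$
A *face* is a nonempty subset of $\Omega$ obtained by fixing the contents of some slots. We write $\mathbb E_k$ for expectation under $\nu$ given $z_{k+1:N}$.

Suppose the nested rule is run with candidates $x_{z_1},\dots,x_{z_N}$, and with the rest of the pool, in uniformly random order, as calibration data. Let $s_k(z)$ be the probability that it returns $\hat N=k$. This probability can be simulated without labels.

**Lemma 3.1.**

(a) *Given $\mathbf Y$, the pool and $(Z_j)_{j\in H}$, the law of $Z$ is $\nu(\cdot\mid F)$, where $F$ is the face that fixes the slots in $H$ at their true contents. Given also $Z$, we have $\hat N=k$ with probability $s_k(Z)$.*

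(b) *For every $k$, $\mathbb E_k[s_1+\dots+s_k]\le\alpha$.*

(c) *Let $f,g\ge0$. Suppose a random move $z\to z'$ carries the measure $f\nu$ to a measure at most $g\nu$. Then, for every face $F$,*
$$
\mathbb E_\nu\big[f(z)\mathbf 1\{z'\in F\}\mid z\in F\big]\le\mathbb E_\nu[g\mid F].
$$

The proof is in Appendix A.1. Parts (a) and (b) adapt the weighted exchangeability argument of LJS. Part (c) connects them to design: if the slots changed by the move contain no hit, then $z'\in F$. The move itself does not need to know $F$.

### 3.2 Design: square-root pruning

We now ask: *how few slots must such a move change?* The answer is our main result, proved in Appendix A.3.

**Theorem 3.2.** *Let $\alpha\in(0,1)$ and $\delta\in(0,1]$, and let the scores in (2) be arbitrary.*

(i) *There is a rule $C$ with $\operatorname{err}(C)\le(1+\delta)\alpha$ that is nonempty exactly when $\hat N>0$. In that case it always satisfies*
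$$
C\subseteq[\hat N],\qquad |C|\le72\sqrt{\hat N\log\frac{66\hat N^2}{\alpha\delta}}.
$$

(ii) *Let $\delta\le1/N$. Form $C^+$ from $C$ as follows: if $C\neq\emptyset$, then with probability $N\delta$ add one uniformly random element of $[N]$. Then $\operatorname{err}(C^+)\le\alpha$.*

(iii) *Both rules need only $\operatorname{poly}(M,1/\alpha,1/\delta)$ arithmetic operations and reruns of the nested rule on rearrangements of the pool.*

For $\delta=N^{-2}$, the rule $C^+$ has the level and certification event of ConfHit, and size $O(\sqrt{\hat N\log(N/\alpha)})$. With probability at least $1-1/N$, it is also a subset of ConfHit's list.

If $(1+\delta)\alpha\ge1$, returning $\{1\}$ whenever $\hat N>0$ proves (i), so assume otherwise. The construction has three parts.

**Sharing the error budget.** Put $\bar\alpha=(1+\delta/3)\alpha$ and
$$
t_k=\frac{\mathbb E_k s_k}{\bar\alpha-\mathbb E_k[s_1+\dots+s_{k-1}]},\qquad
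g_k=\bar\alpha\,t_k\prod_{l<k}(1-t_l). \tag{3}
$$
We will show that $\mathbb E_kg_k=\mathbb E_ks_k$, and that $\sum_kg_k\le\bar\alpha$ pointwise. When $\hat N=k$, we therefore aim to move $s_k\nu$ to $g_k\nu$ using only the first $k$ slots.

Freeze the other slots. For the rest of the construction, $\nu$ denotes the conditional law of the first $k$ slots. It has the same form as before, on a pool of $n_0+k$ points. Set
$$
\epsilon=\epsilon_k=\frac{\alpha\delta}{66k^2},\qquad L=\log\frac1\epsilon,\qquad \lambda=1+\epsilon,\qquad K=\big\lceil2+8\sqrt{kL}+L\big\rceil .
$$

**Sweeps.** Let $G_0=1,G_1,\dots,G_k$ be a positive martingale under $\nu$, with $G_j$ a function of $z_{1:j}$. At a prefix $u=z_{1:j-1}$, write
$$
q(i)=\nu(z_j=i\mid u),\qquad r(i)=G_j(u,i)/G_{j-1}(u).
$$
A *jump* replaces the content of slot $j$ and adjusts at most one later slot, so that the later slots keep their conditional law under $\nu$. Lemma A.1 constructs it. We use two kinds of step.

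- *Backward step $j$:* with probability $a_j(z)=(1-1/r(z_j))_+$, jump to a value $i$ drawn with probability proportional to $q(i)(1-r(i))_+$.
- *Forward step $j$:* with probability $(1-r(z_j))_+$, jump to a value $i$ drawn with probability proportional to $q(i)(r(i)-1)_+$.

The *backward sweep* of $G$ performs backward steps $k,\dots,1$, and carries $G_k\nu$ to $\nu$. The *forward sweep* performs forward steps $1,\dots,k$, and does the reverse (Lemma A.2).

**Oscillating paths.** For $f$ with values in $[0,1]$, let $m_j=\mathbb E_\nu[f+\epsilon\mid z_{1:j}]$. We say that $G$ *tracks* $f$ if
$$
\lambda^{-1}\le m_0G_j/m_j\le\lambda\quad\text{for all }j\text{ and }z.
$$
The choice $G_j=m_j/m_0$ works, and the tolerance allows a Monte Carlo substitute.

A sweep can make many jumps if $G$ oscillates. However, oscillation is itself evidence against $\nu$. It is detected by the martingale
$$
D_j=\prod_{l\le j}\frac{1+G_l/G_{l-1}}2,
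$$
through a Hellinger-type comparison in the spirit of Kakutani (1948). Let $\sigma$ be the first $j$ with $D_j\ge1/\epsilon$, or $\infty$ if there is none. Call $z$ *rough* if $\sigma\le k$, and let $\bar G,\bar D$ be the two martingales stopped at $\sigma$. A superscript indicates the function being tracked.

**The complete procedure.**

> **Algorithm 1 (square-root pruning).**
>
> 1. Compute $k=\hat N$, and return $\emptyset$ if $k=0$. Otherwise set $z=Z$, $f=s_k$ and $g=g_k$, and freeze the slots after $k$.
> 2. If $z$ is rough for $f$, run the backward sweep of $\bar D^f$ and go to line 5. Otherwise run the backward sweep of $\bar G^f$.
> 3. Run the forward sweep of $\bar G^g$. If it makes a $K$-th jump, interrupt it immediately after that jump and go to line 5.
> 4. If the current $z$ is rough for $g$, run the backward sweep of $\bar D^g$.
> 5. Return $C=\{j:z_j\ne Z_j\}$ if this set has between $1$ and $6K$ elements. Otherwise return $\{1\}$.

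### 3.3 Sharper bounds for symmetric scores

All four scores proposed by LJS are symmetric in the candidates. For such scores we can remove the factor $\sqrt{\log N}$ from the worst-case size, at the cost of solving a large finite flow problem. The proof is in Appendix A.4.

**Theorem 3.3.** *Suppose $V_N$ is symmetric in the candidates. There is a rule $C$ with $\operatorname{err}(C)\le\alpha$, nonempty exactly when $\hat N>0$, such that*
$$
|C|\le1+\sqrt{\frac N2\log\frac2\alpha}+\sqrt{\frac N2\log\frac2U},
$$
*where $U$ is uniform on $(0,1)$ and independent of the data and of $\hat N$. In particular,*
$$
\mathbb E\big[|C|\ \big|\ \text{data},\hat N\big]\le\sqrt{(N/2)\log(2/\alpha)}+\sqrt N+1 .
$$

For example, at $\alpha=0.1$ a certified batch of $1000$ can be reduced to at most $72$ candidates on average, for any weights and any symmetric score.

LJS use the max-pooling score $V_N=\max_j\hat\mu(X_{n+j})$ in most of their experiments, where $\hat\mu$ is a fixed predictor. It admits a weighted analogue of the classical max-statistic argument (Westfall and Young, 1993), proved in Appendix A.5.

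**Proposition 3.4.** *Use the max-pooling score and the exact p-value. If $\hat N>0$, return one candidate with the largest prediction, and otherwise abstain. This rule satisfies (1).*

## 4 Optimality and Comparisons

We compare methods in a model with rare hits and weakly informative features. Fix $\alpha\in(0,1)$ and $h>0$, take $P=Q$ and $n=N^3$, and let $N\to\infty$. A point is a hit with probability $h/\sqrt N$. Hits have $X=1$, and for inactive points $X$ is a fair bit.

Let $\Phi$ be the standard normal distribution function, and put $\zeta=\Phi^{-1}(1-\alpha)$ and $\gamma(h)=\Phi(h-\zeta)$.

By *symmetric closed testing* we mean the following. Each $S\subseteq[N]$ has a level-$\alpha$ test of "no hit in $S$". Its outcome is a function, common to all $S$, of the multiset of features in $S$, the calibration data and shared independent randomness. A nonempty set may be returned only if the tests of all its supersets reject.

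**Theorem 4.1.** *In this model, ConfHit with the sum score $\sum_jX_{n+j}$ and exact p-values certifies with probability tending to $\gamma(h)$. Consider any rules with $\liminf\mathbb P(C\ne\emptyset)\ge\gamma(h)$.*

(a) *If $\mathbb P(C\ne\emptyset,\ C\cap H=\emptyset)\le\alpha$, then, even if the rule knows $P$,*
$$
\liminf\frac{\mathbb E[|C|\mid C\ne\emptyset]}{\sqrt N}\ge\frac1{2h}\log\frac{\gamma(h)}\alpha>0.
$$

(b) *Suppose $C=[\min\{k:p_k\le\alpha\}]$, or $C=\emptyset$ if there is no such $k$. Here $p_1\ge\dots\ge p_N$ are any p-values with $\mathbb P(p_k\le\alpha\mid H\cap[k]=\emptyset)\le\alpha$. Then*
$$
\liminf\frac{\mathbb E|C|}N\ge\int_0^1\big(\gamma(h)-\gamma(h\sqrt t)\big)\,dt>0.
$$

(c) *If $C$ comes from symmetric closed testing, then $\liminf\mathbb E|C|/N\ge(\gamma(h)-\alpha)/10>0$.*

The proof is in Appendix A.6. As $h\downarrow0$, the constant in (a) tends to $\Phi'(\zeta)/(2\alpha)$. By the Gaussian tail expansion, this is $(1+o(1))\sqrt{\log(1/\alpha)/2}$ as $\alpha\to0$. Together with Theorem 3.3, this identifies the worst-case expected size needed to preserve the power of a symmetric permutation test as
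$$
(1+o(1))\sqrt{\tfrac N2\log\tfrac1\alpha}\qquad(N\to\infty,\text{ then }\alpha\to0).
$$
Part (b) covers every procedure allowed by the nested testing theorem of LJS. The gap between $N$ and $\sqrt N$ therefore cannot be closed by a better score or by more powerful nested p-values.

## 5 Conclusion

A weighted permutation certificate for a batch can be transferred to a random subset of about square-root size, with no change in level or power. This holds for arbitrary scores and known covariate shifts, and the square root cannot be improved in general.

**Limitations.** The constant and running time in Theorem 3.2 are not optimized, so that result is informative only for large batches. The rule in Theorem 3.3 has a much smaller constant, but we have no polynomial-time implementation of it. We do not treat estimated weights, and we report no experiments. The guarantees average over the pruning randomness, so a shortlist must not be redrawn until it looks attractive.

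## A Technical proof

### A.1 Proof of Lemma 3.1

(a) Given $\mathbf Y$, the features are independent. Inactive calibration features have law $P_0=P_{X\mid Y=0}$, and inactive candidates have law proportional to $wP_0$. The joint density of the inactive features with respect to a power of $P_0$ is therefore proportional to $\prod_{j\notin H}w(X_{n+j})$.

This reference measure is permutation invariant. Hence, given the pool and the positions of the hits, each assignment of the inactive points to positions has probability proportional to $\prod_{j\notin H}w(x_{z_j})$. So $Z\sim\nu(\cdot\mid F)$, and the calibration order is uniform given $Z$.

(b) Draw $z\sim\nu$ with a uniform calibration order, and condition on $z_{k+1:N}$. The arrangement of the other $n_0+k$ points has probability proportional to its weight $\bar w$. The $B$ permuted arrangements are i.i.d. uniform and independent of it.

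Shuffle these $B+1$ arrangements. Given the shuffled list, each entry is the original one with probability proportional to its weight. Thus $\tilde p_k$ is the upper tail probability of the observed score under its conditional law, and $\tilde p_k\le\alpha$ has probability at most $\alpha$. The exact p-value is such a tail probability by definition. Finally, $1\le\hat N\le k$ implies $\tilde p_k\le\alpha$.

(c) The mass that starts in $F$ and ends in $F$ is at most the total mass that ends in $F$, which is at most $\sum_{z'\in F}g(z')\nu(z')$. Divide by $\nu(F)$. ∎

### A.2 Couplings and sweeps

In this subsection there are $k$ slots and $n_0+k$ pool points. For a set $R$ of pool points, let $\kappa_m^R$ be the law on its $m$-subsets that is proportional to the product of the weights.

**Lemma A.1 (jumps).** *Let $u$ be a prefix of length $j-1$, and let $i\ne i'$ be points not in $u$. The laws $\nu(\cdot\mid u,i)$ and $\nu(\cdot\mid u,i')$ can be coupled so that the tuples differ in at most two slots and their underlying sets differ by at most one exchange. Either tuple can be sampled given the other in polynomial time.*

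*Proof.* Put $m=k-j$. The case $m=0$ is trivial. Otherwise let $R$ be the pool without $u,i,i'$, so that $|R|=n_0+m-1\ge m$.

Draw $A\sim\kappa^R_m$ and $A'\sim\kappa^R_{m-1}$ independently, and choose $v$ uniformly from $A\setminus A'$. The map
$$
(A,A',v)\mapsto(A'\cup\{v\},\,A\setminus\{v\},\,v)
$$
is an involution. It preserves the product of all the weights and the number $|A\setminus A'|$, so it preserves the law of the triple. In particular,
$$
A\sim\kappa_m^R,\qquad A\setminus\{v\}\sim\kappa_{m-1}^R. \tag{4}
$$

Place $A\setminus\{v\}$ and one blank in the last $m$ slots, in uniformly random order. For the first tuple, put $i$ in slot $j$. Fill the blank with $i'$ with probability $\nu(i'\text{ occurs}\mid u,i)$, and with $v$ otherwise. For the second tuple, interchange $i$ and $i'$ and use an independent coin.

By (4), both marginals are correct. The tuples can differ only in slot $j$ and the blank. In each tuple these two slots hold two elements of $\{i,i',v\}$, so the underlying sets differ by at most one exchange.

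Now suppose the first tuple is given. If it omits $i'$, we know $A$. We draw $A'$ and $v$ as above, and the blank is the slot of $v$. If it contains $i'$, we know the blank and the set $A^-=A\setminus\{v\}$. By the involution, $v$ is then uniform in $A''\setminus A^-$ for a fresh $A''\sim\kappa^R_m$. In both cases we can complete the second tuple, and the other direction is symmetric.

All the required sampling can be done one point at a time. The probabilities involved are ratios of elementary symmetric polynomials in the weights, up to explicit factors. These are computed by the recursion $e_m(S\cup\{i\})=e_m(S)+w(x_i)e_{m-1}(S)$. ∎

**Lemma A.2 (sweeps).** *The backward sweep carries $G_k\nu$ to $\nu$, and forward steps $1,\dots,j$ carry $\nu$ to $G_j\nu$. The jump indicators are independent Bernoulli variables with parameters $a_l(z)$ in each of two cases: for the backward sweep started at $z$, and for forward steps $1,\dots,j$ started from $\nu$ and conditioned to end at $z$.*

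*Proof.* The laws $G_j\nu$ and $G_{j-1}\nu$ give the same distribution to the prefix $u=z_{1:j-1}$. Given $u$, slot $j$ has law $qr$ under the first and $q$ under the second. Under both, the later slots follow $\nu$ conditionally.

Let $\Delta=\sum_iq(i)(r(i)-1)_+=\sum_iq(i)(1-r(i))_+$. Couple $qr$ and $q$ by giving mass $q(i)\min(r(i),1)$ to $(i,i)$ and, if $\Delta>0$, mass
$$
q(i)(r(i)-1)_+\;q(i')(1-r(i'))_+/\Delta
$$
to $(i,i')$. Use identical later slots when the two values agree, and Lemma A.1 when they differ. This couples $G_j\nu$ with $G_{j-1}\nu$. Its two conditional kernels are backward step $j$ and forward step $j$.

The transport claims follow. It also follows that forward steps $1,\dots,j$, started from $\nu$, are the time reversal of backward steps $j,\dots,1$, started from $G_j\nu$. Backward steps with index above $l$ do not change the first $l$ slots. So step $l$ jumps with probability $a_l(z)$, whatever happened earlier in the sweep. This proves both independence claims. ∎

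**Lemma A.3 (few jumps).** *Suppose $G$ tracks a function with values in $[0,1]$. For each of $\bar G$ and $\bar D$, and every $z$, independent Bernoulli variables with that martingale's parameters $a_l(z)$ sum to $K$ or more with probability at most $\epsilon$.*

*Proof.* Write $r_l=G_l/G_{l-1}$, $a_l=(1-1/r_l)_+$ and $\theta_l=(r_l-1)/(r_l+1)$. Then $a_l/2\le(\theta_l)_+\le a_l$, and
$$
\log\frac{1+r_l}{2\sqrt{r_l}}=-\tfrac12\log(1-\theta_l^2)\ge\frac{a_l^2}8 .
$$
Tracking gives $G_j\ge\epsilon/\lambda^2\ge\epsilon^2$. Thus, for $j<\sigma$,
$$
\frac18\sum_{l\le j}a_l^2\le\log D_j-\tfrac12\log G_j\le2L.
$$
By Cauchy–Schwarz, $\sum_{l\le\sigma\wedge k}a_l\le1+4\sqrt{kL}$.

Up to time $\sigma$, the parameters of $\bar G$ are $a_l$ and those of $\bar D$ are $(\theta_l)_+\le a_l$. Afterwards both vanish. Markov's inequality for the exponential of the sum bounds the probability by
$$
\exp\{(e-1)(1+4\sqrt{kL})-K\}\le\epsilon. \qquad ∎
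$$

**Lemma A.4 (short transport).** *Let $f,g$ take values in $[0,1]$ and have equal means under $\nu$. Run lines 2–5 of Algorithm 1 from $z$, with martingales that track $f$ and $g$. If a face $F$ fixes the slots in $J$, then*
$$
\mathbb E_\nu\big[f(z)\mathbf 1\{C\cap J=\emptyset\}\mid F\big]\le\mathbb E_\nu[g\mid F]+11\epsilon .
$$

*Proof.* Start from the measure $f\nu$, and put $b=\mathbb E_\nu f+\epsilon=\mathbb E_\nu g+\epsilon$. We bound the mass that reaches line 5 by each of four routes. We use Lemma A.2 and the fact that Markov kernels preserve inequalities between measures.

*Rough start.* At rough points, $f\le1\le\epsilon\bar D^f_k$. This part of the mass therefore ends at a measure at most $\epsilon\nu$.

At all other points, $f\le\lambda b\,\bar G_k^f$. So the mass entering line 3 is at most $\lambda b\,\nu$. Since $\epsilon\le1/4$, tracking also gives
$$
\lambda b\,\bar G_j^g\le\lambda^2(1+\epsilon)\le2\qquad\text{for all }j. \tag{5}
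$$

*Interrupted sweep.* Consider the mass interrupted at step $j$ in state $z'$. By (5) and Lemma A.2, it is at most $2\nu(z')$ times the probability that independent Bernoulli variables with parameters $a_l(z')$ have their $K$-th success at index $j$. Here the parameters are those of $\bar G^g$. For fixed $z'$, these events are disjoint in $j$. By Lemma A.3, the total is at most $2\epsilon\nu(z')$.

*Completed sweep, end not rough.* This mass has density at most
$$
\lambda b\,G_k^g\le\lambda^2(g+\epsilon)\le g+\lambda^3-1\le g+4\epsilon.
$$

*Completed sweep, rough end.* By (5), this mass has density at most $2\le2\epsilon\bar D^g_k$. Line 4 carries it to a measure at most $2\epsilon\nu$.

Adding the four bounds, the final measure is at most $(g+9\epsilon)\nu$.

Each run has at most two backward sweeps and at most $K$ forward jumps. By Lemma A.3, from any starting point there are at most $3K$ jumps with probability at least $1-2\epsilon$. In that case at most $6K$ slots change, and $C$ contains all of them. For a start in $F$, the event $C\cap J=\emptyset$ then implies that the final state is in $F$. Apply Lemma 3.1(c) and add $2\epsilon$. ∎

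### A.3 Proof of Theorem 3.2

**Size.** The output is a nonempty subset of $[k]$ with at most $\min(k,6K)$ elements. If $L\ge k$, then $k\le\sqrt{kL}$. Otherwise $1\le L\le\sqrt{kL}$, so $K\le12\sqrt{kL}$. In both cases $|C|\le72\sqrt{kL}$, whether or not the martingales track.

**The error budget.** Put $S_k=s_1+\dots+s_k$ and $c_k=\bar\alpha\prod_{l\le k}(1-t_l)$. By Lemma 3.1(b), the denominator in (3) is at least $\mathbb E_ks_k+\alpha\delta/3$. Hence $0\le t_k<1$. Since $g_k=c_{k-1}-c_k$, we have $g_k\ge0$ and $\sum_kg_k\le\bar\alpha\le1$.

We claim that $\mathbb E_kc_{k-1}=\bar\alpha-\mathbb E_kS_{k-1}$. This is clear for $k=1$. Suppose it holds for $k$. Since $t_k$ depends only on $z_{k+1:N}$,
$$
\mathbb E_kg_k=t_k\,\mathbb E_kc_{k-1}=\mathbb E_ks_k. \tag{6}
$$
Thus $\mathbb E_kc_k=\bar\alpha-\mathbb E_kS_k$, and applying $\mathbb E_{k+1}$ proves the claim for $k+1$. So (6) holds for every $k$.

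**Computation.** Consider the table of all values
$$
m=\mathbb E_\nu[f+\epsilon_k\mid z_{1:j},z_{k+1:N}],\qquad 1\le j\le k\le N,\quad f\in\{s_k,g_k\}.
$$
It has at most $2N^2M^N$ entries. Given positive estimates $\hat m$, define $G$ through the ratios
$$
r(i)=\frac{\hat m(u,i)}{\sum_{i'}q(i')\hat m(u,i')}.
$$
This is an exact martingale. If every estimate is within a factor $(1+\epsilon_k)^{1/(2k)}$ of its target, each ratio is within a factor $(1+\epsilon_k)^{1/k}$ of the true ratio, so $G$ tracks $f$. Since $m\ge\epsilon_k$, additive accuracy of order $\epsilon_k^2/k$ suffices. We keep the estimates positive by truncating them below at $\epsilon_k$.

For $f=s_k$, we estimate an entry by sampling the free slots and rerunning the nested rule. For $f=g_k$, formula (3) expresses $g_k(z)$ through at most $2k$ probabilities that can be estimated in the same way. The denominators are at least $\alpha\delta/3$, so sufficiently small errors are amplified by a factor $O(N/(\alpha\delta))$. We then average these estimates over sampled values of $z$.

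By Hoeffding's inequality, one entry can be computed with failure probability $\tau$ at cost $\operatorname{poly}(M,1/(\alpha\delta),\log(1/\tau))$. Take $\tau=\alpha\delta/(6N^2M^N)$. The cost per entry is then polynomial, and the entire table is accurate with probability at least $1-\alpha\delta/3$.

Give every entry its own independent random seed. Given the pool, the table is then independent of $Z$ and $\hat N$. We compute and store an entry only when it is first needed. A sweep reads $O(NM)$ entries, which proves (iii).

**Validity.** Condition as in Lemma 3.1(a), and on an accurate table. For each $k$, condition further on $Z_{k+1:N}$. By (6), Lemma A.4 applies with $f=s_k$, $g=g_k$ and $J=H\cap[k]$. Averaging over $Z_{k+1:N}$ gives
$$
\mathbb P(\hat N=k,\ C\cap H=\emptyset)\le\mathbb E_\nu[g_k\mid F]+11\epsilon_k .
$$
Sum over $k$ and add the probability of an inaccurate table:
$$
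\operatorname{err}(C)\le\bar\alpha+\frac{\alpha\delta}6\sum_{k\ge1}k^{-2}+\frac{\alpha\delta}3\le(1+\delta)\alpha .
$$
This proves (i).

For (ii), first let $H=\emptyset$. Then $\operatorname{err}(C^+)=\mathbb P(\hat N>0\mid\mathbf Y)\le\alpha$ by Lemma 3.1. If $H\ne\emptyset$, the extra step independently adds a hit with probability $\delta|H|\ge\delta$. Therefore $\operatorname{err}(C^+)\le(1-\delta)(1+\delta)\alpha\le\alpha$. ∎

### A.4 Proof of Theorem 3.3

Let $T$ be the underlying set of $z$, and write $\nu$ also for its law. By symmetry, the certification probability $\psi=\sum_ks_k$ depends only on $T$. By Lemma 3.1(b), $\mathbb E_\nu\psi\le\alpha$. We use the metric $d(T,T')=|T\setminus T'|$ and the functions
$$
\rho(p)=\sqrt{(N/2)\log(1/p)},\qquad R(v)=1+\rho(\alpha/2)+\rho(v/2),
$$
with $\rho(0)=\infty$. The size bound to be proved is $|C|\le R(U)$.

**Step 1: concentration.** We use the following form of the Azuma–Hoeffding inequality (McDiarmid, 1989). Suppose a martingale has at most $N$ increments, each conditionally confined to an interval of length one. Then a deviation of at least $t\ge0$ in a given direction has probability at most $e^{-2t^2/N}$.

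Fix a prefix $u$ and nonempty families $\mathcal A,\mathcal B$ of $N$-sets. By Lemma A.1, the inequality applies to the Doob martingale of $d(T,\mathcal A)$ under $\nu(\cdot\mid u)$. The lower tail shows that the mean of $d(T,\mathcal A)$ is at most $\rho(\nu(\mathcal A\mid u))$. The upper tail then gives
$$
d(\mathcal A,\mathcal B)\le\rho(\nu(\mathcal A\mid u))+\rho(\nu(\mathcal B\mid u)). \tag{7}
$$

**Step 2: a relative bound.** Suppose $\nu(\mathcal A)\ge1/2$, and let $\mathcal B=\{T:d(T,\mathcal A)>R(1)\}$. We claim that
$$
\nu(\mathcal B)\le\alpha\,\nu(\mathcal A^c). \tag{8}
$$
We may assume that $\mathcal B$ is nonempty. By (7), $\nu(\mathcal B)<\alpha/2$.

Reveal the slots in order. Stop at the first prefix $u$, possibly empty, that has an extension $(u,i)$ with $\nu(\mathcal B\mid u,i)\ge\alpha/2$. Every tuple whose set lies in $\mathcal B$ is stopped, at the latest after $N-1$ slots. Since we did not stop earlier, $\nu(\mathcal B\mid u)<\alpha/2$.

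Let $\mathcal A_1=\{T:d(T,\mathcal A)\le1\}$. Then $d(\mathcal A_1,\mathcal B)>\rho(\alpha/2)+\rho(1/2)$. Applying (7) at $(u,i)$ gives $\nu(\mathcal A_1\mid u,i)<1/2$. By Lemma A.1, every extension $(u,i')$ satisfies
$$
\nu(\mathcal A\mid u,i')\le\nu(\mathcal A_1\mid u,i)<1/2.
$$
Hence $\nu(\mathcal B\mid u)<\alpha/2<\alpha\,\nu(\mathcal A^c\mid u)$. The stopping prefixes define disjoint events that cover $\mathcal B$. Multiplying by their probabilities and summing proves (8).

**Step 3: a flow.** Let $\Lambda=\min(\lfloor R(U)\rfloor,N)$. Form a finite bipartite graph as follows.

- The sources are pairs $(T,l)$, with supply $\nu(T)\psi(T)\mathbb P(\Lambda=l)$.
- The sinks are sets $T'$, with capacity $\alpha\nu(T')$.
- A source $(T,l)$ is joined to $T'$ when $d(T,T')\le l$.

The supply–demand theorem (Gale, 1957) states that all supplies can be shipped within the capacities under the following condition. For every family $\mathcal A$ of sinks, the total supply of the sources with no neighbor in $\mathcal A$ is at most the total capacity of $\mathcal A^c$. Here the condition reads
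$$
\mathbb E\big[\psi(T)\mathbf 1\{d(T,\mathcal A)>R(U)\}\big]\le\alpha(1-p),\qquad p=\nu(\mathcal A). \tag{9}
$$

If $p=0$, this follows from $\mathbb E_\nu\psi\le\alpha$. If $p\ge1/2$, it follows from (8), because $\psi\le1$ and $R(U)\ge R(1)$.

Now let $0<p<1/2$. When $U\le2p$, we have $R(U)>\rho(\alpha/2)+\rho(p)$, so (7) bounds the conditional expectation given $U$ by $\alpha/2$. For other values of $U$, it is at most $\alpha$. The left side of (9) is therefore at most
$$
2p\cdot\frac\alpha2+(1-2p)\alpha=\alpha(1-p).
$$

**Step 4: the rule.** Choose the lexicographically smallest feasible flow, which depends only on the pool. If the test certifies, draw $U$. Then draw $T'$ in proportion to the flow leaving $(T,\Lambda)$. Return the candidates in $T\setminus T'$, or candidate $1$ if that set is empty. The size is at most $R(U)$.

Let $T_H=\{Z_j:j\in H\}$, and condition as in Lemma 3.1(a). Then $T$ has law $\nu(\cdot\mid T\supseteq T_H)$, and an error implies $T'\supseteq T_H$. The total flow into such sinks is at most $\alpha\,\nu(T\supseteq T_H)$. Dividing by $\nu(T\supseteq T_H)$ proves (1).

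Finally, Jensen's inequality gives $\mathbb E\rho(U/2)\le\sqrt{N(1+\log2)/2}\le\sqrt N$. ∎

### A.5 Proof of Proposition 3.4

Condition as in Lemma 3.1(a). Let $S$ be the inactive part of the pool, and let $m=N-|H|$. No error is possible if $m=0$, so assume $m\ge1$.

Let $\chi_l(t)$ be the probability that a sample from $\kappa^S_l$ contains a prediction of at least $t$. By (4), $\chi_l(t)$ is nondecreasing in $l$.

Under $\nu$, the set $T\cap S$ has at least $m$ elements. Given that its size is $l$, it has law $\kappa_l^S$. The exact p-value therefore satisfies $\tilde p_N\ge\chi_m(V_N)$.

The true inactive candidates have law $\kappa^S_m$. If $W$ is their largest prediction, then $\mathbb P(\chi_m(W)\le\alpha)\le\alpha$. An error implies $V_N=W$ and $\tilde p_N\le\alpha$, and hence $\chi_m(W)\le\alpha$. ∎

### A.6 Proof of Theorem 4.1

Put $\eta=h/\sqrt N$. The candidate features are i.i.d. Bernoulli$((1+\eta)/2)$.

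The pool has size $M=(1+o_p(1))N^3$, and its fraction of ones is $\bar x=1/2+O_p(N^{-3/2})$. The permutation law of the sum is hypergeometric. Its total variation distance from $\operatorname{Bin}(N,1/2)$ is at most $N^2/M+N|\bar x-1/2|=o_p(1)$. Also, $(2\sum_jX_{n+j}-N)/\sqrt N$ converges in law to $\mathcal N(h,1)$. The certification probability therefore tends to $\gamma(h)$.

(a) Condition on the observed data and the rule's randomness. The candidate labels are then independent, and each is zero with probability at least $\theta=(1-\eta)/(1+\eta)$. By Jensen's inequality,
$$
\alpha\ge\mathbb E\big[\theta^{|C|}\mathbf 1\{C\ne\emptyset\}\big]\ge\mathbb P(C\ne\emptyset)\,\theta^{\mathbb E[|C|\,\mid\, C\ne\emptyset]}.
$$
Take logarithms and use $\log(1/\theta)\sim2h/\sqrt N$.

(b) Fix $t\in(0,1)$ and let $k=\lfloor tN\rfloor$. By monotonicity, $\{0<|C|\le k\}=\{p_k\le\alpha\}$.

Conditioning on $H\cap[k]=\emptyset$ makes the first $k$ features fair bits. All other observations remain independent of them, with unchanged law. By the Neyman–Pearson lemma, $\mathbb P(p_k\le\alpha)$ is at most the power of the level-$\alpha$ test that rejects for large $\sum_{j\le k}X_{n+j}$. This power tends to $\gamma(h\sqrt t)$. Therefore
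$$
\liminf\mathbb P(|C|>tN)\ge\gamma(h)-\gamma(h\sqrt t).
$$
Integrate over $t$ and apply Fatou's lemma.

(c) Let $m=\lfloor N/3\rfloor$, and let $I$ be the set of integers in $[N/10,\,m-N/10]$. Let $E$ be the event that the local test for sets of size $m$ rejects every count of ones in $I$. This event depends only on the calibration data and the shared randomness.

For a fixed set of $m$ inactive candidates, the count is independent of $E$ and lies in $I$ with probability tending to one. Validity of the local test gives $\mathbb P(E)\le\alpha+o(1)$.

With probability tending to one, the batch contains at least $m$ ones and at least $m$ zeros. In that case, any $C$ with $0<|C|\le N/10$ has supersets of size $m$ with every count in $I$. Returning such a $C$ implies $E$. Hence
$$
\liminf\mathbb P(|C|>N/10)\ge\gamma(h)-\alpha,
$$
which proves (c). ∎
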